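\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Opt}{\mathcal{A}^\star}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bone}{\mathbf{1}}

\begin{document}
\title{Minimal Side Information for Fixed-Confidence Best-Arm Identification with Multiple Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the arms of a stochastic bandit may tie for the best mean, an optimal arm cannot be identified with high confidence unless the learner has side information. Truong gave a strategy for the case where the number $M$ of optimal arms is revealed. We determine how far this assumption can be weakened, by bounding the size of \emph{every} message about the instance that could replace it. For $K$ arms and risk $\delta<1/K$, no message with fewer than $K$ values suffices, so $M$ is optimal. At all but finitely many larger risks, an explicit quantization of $M$ is exactly optimal, and an analogous formula holds in every convex model. With common randomness we determine the least alphabet up to an additive $O(\sqrt{\ln K}\ln\ln K)$, uniformly in $\delta$. It has $(e+o(1))\ln K$ symbols at $\delta=1/K$. Moreover, $\log_2\ln K+O(1)$ bits on average are necessary as $\delta\to0$, and they suffice to match or improve Truong's sample complexity. For Gaussian arms with a small tolerance, we find the exponent of the polynomial loss in samples caused by too short a message.
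\end{abstract}
\begin{IEEEkeywords}
Multi-Armed Bandits, Best-Arm Identification, Side Information, Common Randomness, Sample Complexity.
\end{IEEEkeywords}

\section{Introduction}
A stochastic multi-armed bandit models an experimenter who repeatedly tests one of $K$ alternatives and observes a noisy outcome. In fixed-confidence best-arm identification (BAI), the experimenter must stop and name an arm of largest mean, with error probability at most $\delta$.

The classical theory excludes ties for first place. Truong \cite{truong} admits them, provided that the number $M$ of optimal arms is given in advance. His tie-aware version of Track-and-Stop has a characteristic time $T^*(\mu)$, recalled in \eqref{eq:Tstar}. This paper asks how much of that prior knowledge is necessary.

\subsection{Motivation}
Some prior knowledge is indispensable, because no finite sample separates a tie from a near-tie. When $M$ is unknown, each optimal arm of a tied instance becomes suboptimal under an arbitrarily small perturbation. The characteristic time of Degenne and Koolen \cite{dk}, which serves as the baseline in \cite{truong}, is therefore infinite at such an instance. Knowing $M$ is what makes the problem solvable.

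Revealing $M$ takes $\log_2K$ bits, as many as revealing an optimal arm. One might hope that far less would do: a rough count, a flag announcing a tie, or the order of magnitude of the smallest gap. To settle this, a lower bound must cover every function of the instance, including discontinuous functions and those that use the labels of the arms. We prove such bounds and construct schemes that attain them.

\subsection{Related Work}
With a unique best arm, Track-and-Stop is asymptotically optimal \cite{gk,kk}. Degenne and Koolen \cite{dk} extended this theory to problems with several correct answers. Ties are more often handled by accepting any $\eps$-optimal arm \cite{emm}. In regret minimization, ignorance of the number of optimal arms has a provable cost \cite{zn,dh}, and Ji et al.\ \cite{ji} recently showed that near-minimax regret requires this number up to logarithmic factors. Those results compare knowing the multiplicity with not knowing it. They do not restrict other kinds of side information.

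The closest precedent is in computable analysis. Ziegler \cite{ziegler} studies the least discrete advice that makes a discontinuous problem solvable deterministically and without error, a quantity related to Hertling's levels of discontinuity \cite{hertling}. He shows, for example, that the rank is optimal advice for solving a singular linear system. Our nested perturbations are a statistical version of his flags, and the error-free counterpart of Theorem~\ref{thm:det}, including the value $K$, belongs to that theory. Brattka, Gherardi and H\"olzl \cite{bgh} study success probabilities for randomized choice from closed sets. To our knowledge, the trade-offs obtained here between advice, confidence, common randomness and sample size are new.

Several of our tools are borrowed. Random deletion underlies the harmonic lower bound for metrical task systems \cite{bls}. The law of the number of records is due to R\'enyi \cite{renyi}. Isolating one solution in a random set comes from \cite{vv}; see also \cite{dfhs}. Sending the index of an accepted shared sample is standard in channel simulation \cite{hjmr}, as are random thresholds in replicable learning \cite{ilps}. Our iterated-logarithm bound adapts the argument of \cite{farrell,cl}.

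\subsection{Contributions}
\begin{itemize}
\item \textbf{Exact Minimal Alphabet:} For every convex model and all but finitely many $\delta$, we find the least number of messages that permits $\delta$-PAC identification (Theorems~\ref{thm:det} and~\ref{thm:rank}). For unstructured bandits it is an explicit number $n_\delta(K)$, attained by quantizing $M$. It equals $K$ when $\delta<1/K$.
\item \textbf{Sharp Limits with Common Randomness:} If the sender and the learner share a random seed, the least alphabet is $(1-\delta)$ times a quantile of the number of records in a random permutation, up to lower-order terms (Theorem~\ref{thm:crsize}). With no message at all, the best guaranteed probability of stopping at an optimal arm is exactly $1/(1+\frac12+\dots+\frac1K)$.
\item \textbf{Exponentially Shorter Messages at No Sampling Cost:} With a shared seed, $\log_2\ln K+O(1)$ bits on average achieve the rate $T^*(\mu)$, and also $4T^*(\mu)/(M+1)$ for Gaussian arms. This length is optimal up to an additive constant as $\delta\to0$ (Theorem~\ref{thm:bits}).
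\item \textbf{Price of Insufficient Information:} For Gaussian arms with tolerance $\eps$, an alphabet of size $N<n_\delta(K)$ costs a worst-case factor $\Theta(\eps^{-2/N})$ over $T^*(\mu)$. This drops abruptly to at most $O(\ln\ln(1/\eps))$ at $N=n_\delta(K)$. With common randomness, the exponent instead decreases continuously along an explicit curve (Theorems~\ref{thm:price} and~\ref{thm:crprice}).
\end{itemize}

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, with $K\ge2$. The probability vectors on a finite set $S$ form $\Sigma(S)$. The indicator vector of $S$ is $\bone_S$, and $\TV$ denotes total variation distance. Divergences are in nats. Let
\begin{equation}
H_K=\sum_{m=1}^K\frac1m,\qquad C_K=\sum_{m=1}^K\xi_m,
\end{equation}
where the $\xi_m$ are independent Bernoulli$(1/m)$ variables. Then $\bbE C_K=H_K$ and $\mathrm{Var}(C_K)\le H_K$. The number of left-to-right maxima of a uniform permutation of $[K]$ has the law of $C_K$ \cite{renyi}.

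\section{One-parameter exponential family}
Let $\{P_x:x\in I\}$ be a regular one-parameter exponential family indexed by its mean, with $I$ an open interval. Put $d(x,y)=D_{\mathrm{KL}}(P_x\|P_y)$. This function is continuous, and it increases strictly as $y$ moves away from $x$. We extend $d(\cdot,y)$ to the endpoints of $I$ by continuity. For $\mu\in I^K$, let $P_\mu^T$ be the law of $T$ independent vectors, each with law $P_\mu=\bigotimes_aP_{\mu_a}$.

\begin{lemma}\label{lem:tv}
For $\mu,\lambda\in I^K$, we have $\TV(P_\mu^T,P_\lambda^T)^2\le\frac T2\sum_ad(\mu_a,\lambda_a)$.
\end{lemma}
\begin{proof}
Apply Pinsker's inequality and the additivity of the divergence.
\end{proof}

For $k\ge1$, let $\hat\mu_a(k)$ be the average of the first $2^k$ observations of arm $a$. Given $\eta\in(0,1)$, set
\begin{equation}
\beta(k,\eta)=\ln\frac{4Kk^2}{\eta},\qquad
I_a(k)=\{x\in I:2^kd(\hat\mu_a(k),x)\le\beta(k,\eta)\}.
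\end{equation}
Write $b\succ_ka$ if every point of $I_b(k)$ exceeds every point of $I_a(k)$.

\begin{lemma}\label{lem:cert}
Fix $\mu\in I^K$.
\begin{enumerate}
\item[(a)] The event $\calE=\{\mu_a\in I_a(k)\text{ for all }a,k\}$ has probability at least $1-\eta$. On $\calE$, the relation $b\succ_ka$ implies $\mu_b>\mu_a$.
\item[(b)] Let $\sigma$ be the first $k$ at which $b\succ_ka$ for all pairs with $\mu_b>\mu_a$. Then $\bbE[2^\sigma]<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Chernoff's bound gives $\bbP(\mu_a\notin I_a(k))\le2e^{-\beta(k,\eta)}$. The sum over $a$ and $k$ is less than $\eta$, which proves (a).

For (b), choose $\gamma>0$ so that the intervals $[\mu_a-2\gamma,\mu_a+2\gamma]$ lie in $I$ and are disjoint for distinct means. If $|\hat\mu_a(k)-\mu_a|\le\gamma$, then $d(\hat\mu_a(k),\mu_a\pm2\gamma)$ is at least a positive constant. Since $2^{-k}\beta(k,\eta)\to0$, the set $I_a(k)$ then lies in $[\mu_a-2\gamma,\mu_a+2\gamma]$ for large $k$. Hence $\bbP(\sigma>k)\le2Ke^{-c2^k}$ for some $c>0$ and all large $k$.
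\end{proof}

\section{Problem Setup}
A \emph{model} is a nonempty convex set $\Theta\subseteq I^K$ of mean vectors. The unstructured model is $I^K$. For $\mu\in\Theta$, let
\[
\mu^\star=\max_a\mu_a,\quad\Delta_a=\mu^\star-\mu_a,\quad\Opt(\mu)=\{a:\Delta_a=0\},\quad M=|\Opt(\mu)|.
\]
Rewards are read from a tape of independent vectors $X_1,X_2,\dots$ with law $P_\mu$: pulling arm $a$ in round $t$ reveals $X_{t,a}$. All other randomness is contained in an independent seed $W$, whose law does not depend on $\mu$.

A \emph{strategy} consists of a sampling rule, a stopping time $\tau\in\{0,1,\dots,\infty\}$, and an answer $\hat a$ given on stopping. It is defined on every tape, and the event $\{\tau\le T,\hat a=a\}$ is determined by $(W,X_1,\dots,X_T)$.

\paragraph{Side Information}
An \emph{$N$-ary scheme} consists of $N$ strategies $(\tau_j,\hat a_j)$ and an encoder $\phi$ with values in $[N]$. The learner receives a message $J$ and runs strategy $J$, so that $\tau=\tau_J$ and $\hat a=\hat a_J$. A \emph{deterministic encoder} sends $J=\phi(\mu)$. An encoder with \emph{common randomness} sends $J=\phi(\mu,W)$, measurably in $W$. No regularity in $\mu$ is required, and the learner may randomize in both cases. The setting of \cite{truong} is $\phi(\mu)=M$.

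\paragraph{Fixed-Confidence Guarantee}
For $\delta\in(0,1)$, a scheme is \emph{$\delta$-PAC} if, for every $\mu\in\Theta$,
\begin{equation}\label{eq:pac}
\bbP_\mu(\tau<\infty)=1,\qquad\bbP_\mu(\hat a\in\Opt(\mu))\ge1-\delta.
\end{equation}
Let $N_{\rm det}(\Theta,\delta)$ be the least $N$ for which such a scheme exists with a deterministic encoder. Let $N_{\rm cr}(K,\delta)$ be the least $N$ with common randomness in the model $I^K$.

\paragraph{Sample Complexity}
Our benchmark is the closed-form characteristic time of \cite{truong}. After merging the weights of the optimal arms into $w_0$, it reads
\begin{equation}\label{eq:Tstar}
T^*(\mu)^{-1}=\max_w\min_{a\notin\Opt(\mu)}\min_{x\in I}\big\{w_0d(\mu^\star,x)+w_ad(\mu_a,x)\big\},
\end{equation}
where $w\in\Sigma(\{0\}\cup([K]\setminus\Opt(\mu)))$. We put $T^*(\mu)=0$ if all arms are optimal. For unit-variance Gaussian arms, the inner minimum is $\frac{w_0w_a}{2(w_0+w_a)}\Delta_a^2$, and
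\begin{equation}\label{eq:gauss}
2\sum_{a\notin\Opt(\mu)}\Delta_a^{-2}\le T^*(\mu)\le8\sum_{a\notin\Opt(\mu)}\Delta_a^{-2}.
\end{equation}
For the left inequality, bound the inner minimum by $w_a\Delta_a^2/2$. For the right one, take $w_0=1/2$ and $w_a\propto\Delta_a^{-2}$.

\section{General Lower Bounds}
\subsection{Deterministic Encoders}
\begin{definition}\label{def:rank}
Let $\calF=\{\Opt(\mu):\mu\in\Theta\}$. The \emph{rank} of $S\in\calF$ is
\begin{equation}\label{eq:rank}
r_\delta(S)=1+\min_{p\in\Sigma(S)}\max\big\{r_\delta(S'):S'\in\calF,\ S'\subseteq S,\ p(S')<1-\delta\big\},
\end{equation}
with $\max\emptyset=0$. Put $r_\delta(\Theta)=\max_{S\in\calF}r_\delta(S)$. We call $\delta$ \emph{regular} if $r_{\delta'}(\Theta)=r_\delta(\Theta)$ for some $\delta'<\delta$.
\end{definition}
Only proper subsets of $S$ occur in \eqref{eq:rank}, so the recursion is well founded. By induction, the rank lies in $[K]$ and is nonincreasing in $\delta$. Hence at most $K-1$ values of $\delta$ are not regular.

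Let $f_\delta(k)=k-1-\lfloor\delta k\rfloor$, the largest integer strictly below $(1-\delta)k$. Define
\begin{equation}
n_\delta(0)=0,\qquad n_\delta(k)=1+n_\delta(f_\delta(k))\quad(k\ge1).
\end{equation}
The next lemma is proved in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:eval}
(a) In the model $I^K$, we have $r_\delta(S)=n_\delta(|S|)$ and $r_\delta(I^K)=n_\delta(K)$. This number equals $K$ if and only if $\delta<1/K$, and
\begin{equation}\label{eq:nbounds}
\frac{\ln(1+\delta K)}{-\ln(1-\delta)}\le n_\delta(K)\le\left\lceil\frac{\ln K}{-\ln(1-\delta)}\right\rceil.
\end{equation}
(b) Let $\Theta=\{(\langle\theta,x_a\rangle)_a:\theta\in\bbR^D\}$ be a Gaussian linear bandit whose features $x_a$ affinely span $\bbR^D$. Then $n_\delta(D+1)\le r_\delta(\Theta)\le\min\{D+1,n_\delta(K)\}$.
\end{lemma}

\begin{theorem}\label{thm:det}
For every model $\Theta$ and every $\delta\in(0,1)$,
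\[
N_{\rm det}(\Theta,\delta)\ge r_\delta(\Theta).
\]
\end{theorem}
\begin{remark}
Theorem~\ref{thm:rank} will give equality for regular $\delta$. This has three consequences.
\begin{itemize}
\item For $\delta<1/K$, the side information of \cite{truong} cannot be shortened by even one symbol, whatever replaces it.
\item For fixed $\delta$, an unstructured bandit needs $(1+o(1))\ln K/\ln\frac1{1-\delta}$ messages.
\item A linear bandit with $\delta<1/(D+1)$ needs exactly $D+1$ messages, regardless of the number of arms.
\end{itemize}
\end{remark}
\begin{proof}
Fix a $\delta$-PAC scheme. We prove the following by induction on $|S|$: if $U$ is relatively open in $\Theta$ and contains an instance $\mu$ with $\Opt(\mu)=S$, then $|\phi(U)|\ge r_\delta(S)$. Taking $U=\Theta$ gives the theorem.

The claim is clear when $r_\delta(S)=1$, which includes $|S|=1$. Otherwise let $j=\phi(\mu)$, and choose $p\in\Sigma(S)$ with $p(a)\ge\bbP_\mu(\hat a_j=a)$ for all $a\in S$. By \eqref{eq:rank}, some $S'\in\calF$ satisfies
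\[
S'\subsetneq S,\qquad p(S')<1-\delta,\qquad r_\delta(S')\ge r_\delta(S)-1.
\]
Strategy $j$ stops almost surely under $\mu$, so for some finite $T$,
\begin{equation}\label{eq:burn}
\bbP_\mu(\tau_j\le T,\ \hat a_j\notin S')>\delta.
\end{equation}
By Lemma~\ref{lem:tv}, \eqref{eq:burn} persists on a relatively open neighborhood $V\subseteq U$ of $\mu$. Consider the relatively open set
\[
U'=\Big\{\lambda\in V:\max_{a\in S'}\lambda_a>\max_{a\notin S'}\lambda_a\Big\}.
\]
On every $\lambda\in U'$, strategy $j$ errs with probability greater than $\delta$. Thus $j\notin\phi(U')$.

Choose $\mu'\in\Theta$ with $\Opt(\mu')=S'$. For $0<t\le1$, the instance $(1-t)\mu+t\mu'$ belongs to $\Theta$ and has optimal set $S'$. For small $t$ it lies in $U'$. The induction hypothesis gives $|\phi(U)|\ge1+|\phi(U')|\ge1+r_\delta(S')\ge r_\delta(S)$.
\end{proof}

\subsection{Encoders with Common Randomness}
The preceding argument fails when the encoder sees the seed, since it can then select a strategy whose random choices happen to be good. We instead run all $N$ strategies on one tape, along which the optimal set shrinks at random.

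Fix integers $K=m_0>m_1>\dots>m_s>m_{s+1}=0$, a point $x\in I$, and numbers $g_1,\dots,g_s>0$ with $x-g_i\in I$. A \emph{chain} is a sequence $[K]=S_0\supset\dots\supset S_{s+1}=\emptyset$ with $|S_i|=m_i$. It defines instances
\begin{equation}\label{eq:chain}
\mu^i=x\bone_{[K]}-\sum_{l=1}^ig_l\bone_{S_{l-1}\setminus S_l},\qquad\Opt(\mu^i)=S_i\qquad(0\le i\le s).
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that $N$ strategies, integers $0\le T_0\le\dots\le T_s$, and numbers $v$ and $\eta\ge0$ satisfy, for every chain,
\begin{align}
\bbP_{\mu^i}(\exists j:\tau_j\le T_i,\ \hat a_j\in S_i)&\ge v&&(0\le i\le s),\label{eq:ca}\\
\TV\big(P_{\mu^{i-1}}^{T_{i-1}},P_{\mu^i}^{T_{i-1}}\big)&\le\eta&&(1\le i\le s).\label{eq:cb}
\end{align}
Let $C$ be a sum of independent Bernoulli variables with means $q_i=1-m_{i+1}/m_i$, $0\le i\le s$. Then
\[
(v-s\eta)\,\bbE C\le\bbE\min\{N,C\}.
\]
\end{lemma}
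\begin{proof}
Draw the chain uniformly and independently of $W$. Given the chain and $W$, draw independent vectors $X_t\sim P_{\mu^i}$ for $T_{i-1}<t\le T_i$, where $T_{-1}=0$. The conditional law $\mathbb Q_i$ of $(X_1,\dots,X_{T_i})$ depends only on $S_0,\dots,S_i$. We have $\mathbb Q_0=P_{\mu^0}^{T_0}$ and, by \eqref{eq:cb},
\[
\TV(\mathbb Q_i,P_{\mu^i}^{T_i})=\TV(\mathbb Q_{i-1},P_{\mu^i}^{T_{i-1}})\le\TV(\mathbb Q_{i-1},P_{\mu^{i-1}}^{T_{i-1}})+\eta.
\]
Hence the event $G_i$ in \eqref{eq:ca} has probability at least $v-s\eta$ on this hybrid tape.

On $G_i$, let $b_i$ be the answer of the lowest-numbered strategy that witnesses $G_i$. Off $G_i$, let $b_i=\min S_i$. Both $G_i$ and $b_i\in S_i$ are measurable with respect to the $\sigma$-field $\calG_i$ generated by $W,S_0,\dots,S_i,X_1,\dots,X_{T_i}$.

Put $Y_i=\bone\{b_i\notin S_{i+1}\}$. Given $\calG_i$, the set $S_{i+1}$ is a uniform $m_{i+1}$-subset of $S_i$, so $\bbE[Y_i\mid\calG_i]=q_i$. Since $Y_0,\dots,Y_{i-1}$ are $\calG_i$-measurable, the $Y_i$ are independent and their sum has the law of $C$.

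If $Y_i=1$, then $b_i$ differs from every later $b_l$. The indices with $\bone_{G_i}Y_i=1$ therefore give distinct arms, each of which is the answer of some strategy. A strategy answers at most once, so
\[
\sum_i\bone_{G_i}Y_i\le\min\Big\{N,\sum_iY_i\Big\}.
\]
The left side has expectation $\sum_iq_i\bbP(G_i)\ge(v-s\eta)\bbE C$.
\end{proof}

\begin{theorem}\label{thm:cr}
Any $N$ strategies, run with a common seed on a common tape, satisfy
\begin{equation}\label{eq:crlb}
\inf_{\mu\in I^K}\bbP_\mu\big(\exists j:\tau_j<\infty,\ \hat a_j\in\Opt(\mu)\big)\le\frac{\bbE\min\{N,C_K\}}{H_K}.
\end{equation}
In particular, $N=N_{\rm cr}(K,\delta)$ satisfies $(1-\delta)H_K\le\bbE\min\{N,C_K\}$.
\end{theorem}
\begin{remark}\label{rem:harm}
The bound covers more than the schemes defined above.
\begin{itemize}
\item It holds even if the encoder sees all future rewards, and even if failing to stop merely counts as an error.
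\item For $N=1$, the right side is $1/H_K$. Remark~\ref{rem:iso} shows that this value is sharp.
\end{itemize}
\end{remark}
\begin{proof}
Let $v_0$ be the infimum, and fix $\eta>0$. Take $m_i=K-i$ and $s=K-1$, so that $C$ has the law of $C_K$. We choose $T_0,g_1,T_1,\dots,g_s,T_s$ in this order. Once $g_1,\dots,g_i$ are fixed, there are finitely many possible instances $\mu^i$, so a large $T_i\ge T_{i-1}$ gives \eqref{eq:ca} with $v=v_0-\eta$. By Lemma~\ref{lem:tv}, a small $g_{i+1}$ then gives \eqref{eq:cb} at index $i+1$. Lemma~\ref{lem:chain} yields $(v_0-K\eta)H_K\le\bbE\min\{N,C_K\}$. Let $\eta\to0$.
\end{proof}

\section{The Certify-and-Stop Strategies}
\subsection{Sampling Rule}
Both strategies of this section work in stages. Stage $k$ brings the number of observations of every arm to $2^k$, after which the learner computes the relation $\succ_k$. By Lemma~\ref{lem:cert}, every strict inequality between means is eventually certified. The role of the message is to say when enough of them have been found.

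\subsection{Stopping Rule Based on the Rank}\label{sec:rankrule}
\begin{theorem}\label{thm:rank}
If $0<\delta'<\delta$, then $N_{\rm det}(\Theta,\delta)\le r_{\delta'}(\Theta)$, by a scheme with $\bbE_\mu\tau<\infty$ for all $\mu$. Hence $N_{\rm det}(\Theta,\delta)=r_\delta(\Theta)$ for every regular $\delta$. In the unstructured model, the message is the quantized multiplicity $n_{\delta'}(M)$.
\end{theorem}
\begin{proof}
Let $\eta=\delta-\delta'$, and let $p_S$ attain the minimum in \eqref{eq:rank} at risk $\delta'$. The encoder sends $J=r_{\delta'}(\Opt(\mu))$. Let $\hat S_k$ be the set of arms $a$ for which no $b$ satisfies $b\succ_ka$. The learner stops at the first stage at which
\begin{equation}\label{eq:stop}
\hat S_k\subseteq S\quad\text{for some }S\in\calF\text{ with }r_{\delta'}(S)\le J.
\end{equation}
It then picks such an $S$ and draws its answer from $p_S$.

At stage $\sigma$ we have $\hat S_\sigma\subseteq\Opt(\mu)$, so \eqref{eq:stop} holds and $\tau\le K2^\sigma$. On $\calE$, we have $\Opt(\mu)\subseteq\hat S_k\subseteq S$. Whenever $\Opt(\mu)\subseteq S$, we must have $p_S(\Opt(\mu))\ge1-\delta'$, since otherwise \eqref{eq:rank} would give $r_{\delta'}(S)\ge J+1$. The error probability is thus at most $\eta+\delta'=\delta$.
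\end{proof}

\subsection{Stopping Rule Based on Records}
With a shared seed, it is better to count records than to count optimal arms.

\begin{theorem}\label{thm:records}
If integers $2\le N\le L$ satisfy
\begin{equation}\label{eq:records}
\frac{N-1}{L-1}\,\bbP(C_K\le L)>1-\delta,
\end{equation}
then $N_{\rm cr}(K,\delta)\le N$, by a scheme with $\bbE_\mu\tau<\infty$ for all $\mu$.
\end{theorem}
\begin{proof}
The seed contains a uniform ordering $\pi$ of the arms and an independent uniform $(N-1)$-subset $Q$ of $\{2,\dots,L\}$. Position $i$ is a \emph{record} if $\mu_{\pi(i)}>\mu_{\pi(l)}$ for all $l<i$. The last record holds an optimal arm. Let $Z\ge1$ be the number of records. Breaking ties between means by arm index destroys no record, so $\bbP(Z\le L)\ge\bbP(C_K\le L)$.

The $N$ messages name the elements of $Q\cup\{1\}$. The encoder names $r=Z$ if $Z\in Q$, and $r=1$ otherwise. Thus $r\le Z$ always, and $\bbP(r=Z)$ is at least the left side of \eqref{eq:records}.

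Position $i$ is \emph{certified} at stage $k$ if $\pi(i)\succ_k\pi(l)$ for all $l<i$. The learner stops when at least $r$ positions are certified, and returns the arm in the last of them. All records are certified at stage $\sigma$, so $\tau\le K2^\sigma$. On $\calE$, only records are certified, so the answer is optimal on $\calE\cap\{r=Z\}$. Taking $\eta$ smaller than the slack in \eqref{eq:records} completes the proof.
\end{proof}

\section{Choosing the Alphabet Size with Common Randomness}
Theorems~\ref{thm:cr} and~\ref{thm:records} match at every confidence level. Define the quantile
\[
c_K(\delta)=\min\{n\ge1:\bbP(C_K>n)<\delta\}.
\]

\begin{theorem}\label{thm:crsize}
As $K\to\infty$, uniformly over $\delta\in(0,1)$,
\begin{equation}
N_{\rm cr}(K,\delta)=(1-\delta)\,c_K(\delta)+O\big(\sqrt{\ln K}\,\ln\ln K\big).
\end{equation}
\end{theorem}
\begin{remark}
Two regimes have simple forms.
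\begin{itemize}
\item For fixed $\delta$, Chebyshev's inequality gives $N_{\rm cr}\sim(1-\delta)\ln K$.
\item For $\delta=K^{-b}$ with $b>0$, we get $N_{\rm cr}\sim x\ln K$, where $x>1$ solves $x\ln x-x+1=b$. This follows from the G\"artner--Ellis theorem, because $\bbE z^{C_K}=\prod_{m\le K}(1+\frac{z-1}m)=K^{z-1+o(1)}$ for $z>0$. At $\delta=1/K$, this gives $(e+o(1))\ln K$ messages, against at least $K-1$ for a deterministic encoder.
\end{itemize}
\end{remark}
\begin{proof}
Let $K\ge3$, and abbreviate $C=C_K$, $H=H_K$ and $c=c_K(\delta)$. For every integer $n\ge1$,
\[
(n+1)\bbP(C>n)\le\bbE[C\bone\{C>n\}]=\sum_{m=1}^K\frac1m\bbP(C-\xi_m>n-1)\le H\,\bbP(C>n-1).
\]
Put $n_0=\lceil H+\sqrt H\rceil$, $u=\lceil2\sqrt H\ln H\rceil$ and $\vartheta=(1+H^{-1/2})^{-u}<1/H$. Iterating the inequality gives
\begin{equation}\label{eq:tail}
\bbP(C>n+u)\le\vartheta\,\bbP(C>n)\qquad(n\ge n_0).
\end{equation}

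For the lower bound, let $N=N_{\rm cr}(K,\delta)$. Theorem~\ref{thm:cr} gives both $N\ge(1-\delta)H$ and $\bbP(C>N)\le\bbE(C-N)^+\le\delta H$. By \eqref{eq:tail}, $c\le\max\{N,n_0\}+u$. Multiplying by $1-\delta$ gives $(1-\delta)c\le N+O(u)$.

For the upper bound we distinguish two cases.
\begin{itemize}
\item Case 1: $\delta\le1/H$. Here $c\ge2$, because $\bbP(C>1)=1-1/K>1/H$. Theorem~\ref{thm:records} applies with $N=L=c$. Moreover, $\delta\le\bbP(C\ge c)\le(H^2+H)/c^2$, so $\delta c\le\sqrt{\delta(H^2+H)}\le\sqrt{H+1}$. Hence $c\le(1-\delta)c+O(u)$.
\item Case 2: $\delta>1/H$. Take $L=n_0+u$, so that $\bbP(C\le L)>1-1/H$ by \eqref{eq:tail}. The integer
\[
N=1+\left\lceil\frac{(L-1)(1-\delta)}{1-1/H}\right\rceil=(1-\delta)H+O(u)
\]
lies in $[2,L]$ and satisfies \eqref{eq:records}. Finally, $\bbP(C\le c)>1-\delta$ implies $(1-\delta)(H-c)\le\bbE|C-H|\le\sqrt H$. Hence $N\le(1-\delta)c+O(u)$.\qedhere
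\end{itemize}
\end{proof}

\section{Sample Complexity Analysis}
\subsection{Attaining $T^*(\mu)$ with $\log_2\ln K+O(1)$ Bits}
In this subsection, $\Theta=I^K$ and common randomness is available. Messages range over a countable set and are sent with a binary prefix code of lengths $\ell(j)$.

We use the following result of \cite{gk,kk}. On exponential-family instances $\nu$ with a unique best arm, Track-and-Stop with a suitable threshold is $\delta$-PAC and satisfies $\limsup_{\delta\to0}\bbE_\nu\tau/\ln(1/\delta)\le T^*(\nu)$.

\begin{theorem}\label{thm:bits}
(a) Every $\delta$-PAC scheme satisfies $\sup_\mu\bbE_\mu\ell(J)\ge(1-\delta)\log_2\big((1-\delta)H_K\big)$.

(b) There are $\delta$-PAC schemes, with one encoder and one code for all $\delta$, such that for every $\mu$,
\[
\bbE_\mu\ell(J)\le\log_2H_K+2.5,\qquad\limsup_{\delta\to0}\frac{\bbE_\mu\tau}{\ln(1/\delta)}\le T^*(\mu).
\]
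For unit-variance Gaussian arms, the limit superior is also at most $4T^*(\mu)/(M+1)$.
\end{theorem}
\begin{remark}\label{rem:iso}
The construction isolates one optimal arm in a random set.
\begin{itemize}
\item Its message depends on the labels of the optimal arms. This is why it can beat $T^*(\mu)$ while being exponentially shorter than a description of $M$.
\item With no message, running Track-and-Stop at risk $\eta$ on the set $B_1$ defined below stops at an optimal arm with probability at least $(1-\eta)/H_K$. Thus \eqref{eq:crlb} is sharp for $N=1$.
\end{itemize}
\end{remark}
\begin{proof}
(a) By Kraft's inequality, a learner with no message can draw an independent guess that equals $j$ with probability at least $2^{-\ell(j)}$, and run the guessed strategy. Let $G$ be the event that the original scheme succeeds. The guessing strategy succeeds with probability at least $\bbE_\mu[2^{-\ell(J)}\bone_G]$. By Jensen's inequality and \eqref{eq:crlb} with $N=1$, for each $\eta>0$ some $\mu$ satisfies
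\[
(1-\delta)\,2^{-\bbE_\mu[\ell(J)\mid G]}\le\bbE_\mu[2^{-\ell(J)}\bone_G]\le1/H_K+\eta.
\]
Now use $\bbE_\mu\ell(J)\ge(1-\delta)\bbE_\mu[\ell(J)\mid G]$ and let $\eta\to0$.

(b) The seed contains independent random sets $B_1,B_2,\dots\subseteq[K]$. Each has size $k\in[K]$ with probability $1/(kH_K)$ and is uniform given its size. The encoder sends the first $J$ with $|B_J\cap\Opt(\mu)|=1$.

Let $B'$ be the initial segment of a uniform ordering of the arms, up to and including the first optimal arm. For any $k$-set $B$ containing exactly one optimal arm,
\[
\bbP(B'=B)=\frac{(k-1)!\,(K-k)!}{K!}=H_K\,\bbP(B_1=B).
\]
Summing over $B$ shows that $\bbP(|B_1\cap\Opt(\mu)|=1)=1/H_K$ for every $\mu$. Hence $J$ is geometric with mean $H_K$, and $B_J$ has the law of $B'$. The entropy of $J$ is at most $\log_2(eH_K)$, so a Shannon code has the claimed length.

The learner runs Track-and-Stop on $B_J$, or answers at once if $|B_J|=1$. The restricted instance $\mu|_{B_J}$ has a unique best arm, which is optimal in $\mu$, so the scheme is $\delta$-PAC. Since $B_J$ takes finitely many values, the limit superior is at most $\bbE T^*(\mu|_{B_J})$. Deleting suboptimal arms only removes constraints from \eqref{eq:Tstar}, so $T^*(\mu|_{B_J})\le T^*(\mu)$. Finally, a suboptimal arm belongs to $B'$ with probability $1/(M+1)$, and \eqref{eq:gauss} gives the Gaussian bound.
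\end{proof}

\subsection{The Price of a Short Alphabet}
A learner with too little side information can still stop if it is allowed a tolerance. We now measure what this costs.

Let the arms be unit-variance Gaussians with $\mu\in[0,1]^K$. A scheme is \emph{$(\eps,\delta)$-PAC} if it satisfies \eqref{eq:pac} with $\Opt(\mu)$ replaced by $\{a:\Delta_a\le\eps\}$. Its \emph{overhead} is
\begin{equation}
\sup_{\mu\in[0,1]^K}\frac{\bbE_\mu\tau}{1+T^*(\mu)}.
\end{equation}
Let $R_N(\eps)$ be the infimum of the overhead over $N$-ary $(\eps,\delta)$-PAC schemes with a deterministic encoder. Let $R_N^{\rm cr}(\eps)$ be the infimum with common randomness.

Write $\Delta(\mu)$ for the smallest positive gap, with $\Delta(\mu)=1$ if there is none. By \eqref{eq:gauss},
\begin{equation}\label{eq:bench}
\Delta(\mu)^{-2}\le1+T^*(\mu)\le8K\Delta(\mu)^{-2}.
\end{equation}
The lower bounds below share the following scales. For a scheme with overhead at most $R$, where $R\ge1$, and for $\eta\in(0,1)$, put
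\begin{equation}\label{eq:scales}
\rho=\sqrt{\frac{\eta^3}{8K^2R}},\qquad T_i=\left\lfloor\frac{8KR}{\eta\rho^{2i}}\right\rfloor\quad(i\ge0).
\end{equation}
Markov's inequality and Lemma~\ref{lem:tv} give, respectively,
\begin{align}
\Delta(\mu)=\rho^i\ &\Longrightarrow\ \bbP_\mu(\tau>T_i)\le\eta,\label{eq:f1}\\
\|\mu-\lambda\|_\infty\le\rho^{i+1}\ &\Longrightarrow\ \TV(P_\mu^{T_i},P_\lambda^{T_i})\le\eta.\label{eq:f2}
\end{align}

\begin{theorem}\label{thm:price}
Fix $K$ and a risk $\delta<1/2$ that is regular for the unstructured model. As $\eps\to0$, with constants depending only on $K$ and $\delta$,
\[
R_N(\eps)=\begin{cases}
\Theta(\eps^{-2/N}),&1\le N<n_\delta(K),\\
\Theta(\ln\ln(1/\eps)),&n_\delta(K)\le N<K,\\
0,&N\ge K.
\end{cases}
\]
\end{theorem}
\begin{remark}
The best use of the message changes at $N=n_\delta(K)$. Below this size, it is order-optimal to ignore the multiplicity and describe only the gap. From this size until $K$, it is order-optimal to ignore the gap and describe only the multiplicity.
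\end{remark}
\begin{proof}
For $N\ge K$, the encoder names an optimal arm. Four bounds remain.

\emph{Upper bound for $N<n_\delta(K)$.} Send the least $j\in[N]$ with $\Delta(\mu)\ge\eps^{j/N}$, or $j=N$ if there is none. The learner pulls each arm $\lceil8\eps^{-2j/N}\ln(2K/\delta)\rceil$ times and returns the empirical best. With probability at least $1-\delta$, all estimation errors are below $\eps^{j/N}/2$. The answer then has gap below $\eps^{j/N}$, hence at most $\eps$. Since $\Delta(\mu)\le\eps^{(j-1)/N}$, \eqref{eq:bench} bounds the overhead by $O(\eps^{-2/N})$.

\emph{Lower bound for $N<n_\delta(K)$.} Let $m_0=K$ and $m_{i+1}=f_\delta(m_i)$ for $i<N$. Then $m_N\ge1$. Define $\eta>0$ by
\[
3\eta=\min_{i<N}(1-m_{i+1}/m_i)-\delta.
\]
We build $\mu^0,\dots,\mu^N$ as in \eqref{eq:chain}, with $x=1$ and $g_i=\rho^i$. Given $\mu^i$, let $j_i=\phi(\mu^i)$, and let $S_{i+1}$ consist of the $m_{i+1}$ arms of $S_i$ that the scheme is least likely to return under $\mu^i$. Since $\Delta(\mu^i)=\rho^i$, \eqref{eq:f1} gives
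\[
\bbP_{\mu^i}(\tau_{j_i}\le T_i,\ \hat a_{j_i}\notin S_{i+1})\ge1-m_{i+1}/m_i-\eta\ge\delta+2\eta.
\]
Two of the $N+1$ instances, say $\mu^i$ and $\mu^l$ with $i<l$, receive the same message. By \eqref{eq:f2}, under $\mu^l$ the scheme returns an arm outside $S_{i+1}$ with probability greater than $\delta$. Every such arm has gap at least $\rho^N$. Hence $\rho^N\le\eps$, and \eqref{eq:scales} gives $R=\Omega(\eps^{-2/N})$.

\emph{Upper bound for $N\ge n_\delta(K)$.} Use the scheme of Section~\ref{sec:rankrule} for the unstructured model. Its confidence intervals have radius $\sqrt{2^{1-k}\beta(k,\eta)}$. If it has not stopped by the first stage $k_\eps$ with radius at most $\eps/2$, return the empirical best arm. On $\calE$ this arm has gap at most $\eps$, so the scheme is $(\eps,\delta)$-PAC.

We have $k_\eps=O(\ln(1/\eps))$, so $\bar\beta=\beta(k_\eps,\eta)=O(\ln\ln(1/\eps))$. Write $\Delta=\Delta(\mu)$, and let $k_0$ be the first stage with $2^{k_0}\ge32\bar\beta/\Delta^2$. For $k_0\le k\le k_\eps$ the radius is at most $\Delta/4$, so \eqref{eq:stop} holds whenever all estimation errors are below $\Delta/4$. Therefore
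\[
\bbE_\mu\tau\le K2^{k_0}+\sum_{k\ge k_0}K2^k\cdot2Ke^{-2^k\Delta^2/32}=O(\bar\beta/\Delta^2).
\]

\emph{Lower bound for $N<K$.} Put $\eta=(1-2\delta)/4$ and $t_i=\eta^2\rho^{-2i}$. By \eqref{eq:scales}, $T_i\le t_{i+1}$, so the intervals $(t_i,T_i]$ are disjoint. Fix $i\ge0$ with $\rho^i>\eps$. For some $a\ne b$, the instances $\mu=\rho^i\bone_{\{a\}}$ and $\lambda=\rho^i\bone_{\{b\}}$ receive the same message $j_i$. Answer $a$ is wrong under $\lambda$, so Lemma~\ref{lem:tv} gives $\bbP_\mu(\tau\le t_i,\hat a=a)\le\delta+\eta$. It is the only correct answer under $\mu$, so by \eqref{eq:f1},
\[
\bbP_\mu(t_i<\tau_{j_i}\le T_i)\ge(1-\delta)-(\delta+\eta)-\eta=2\eta.
\]
Let $p_i$ be the probability of the same event when all means are zero. Data processing gives
\[
2\eta\ln(1/p_i)-\ln2\le D_{\rm KL}(P_\mu^{T_i}\|P_0^{T_i})=T_i\rho^{2i}/2\le4KR/\eta.
\]
Thus $p_i\ge e^{-cR}$ for a constant $c=c(K,\delta)$. There are $N$ strategies and the intervals are disjoint, so $\sum_ip_i\le N$. At least $\ln(1/\eps)/\ln(1/\rho)$ indices satisfy $\rho^i>\eps$. Hence $\ln(1/\eps)\le Ne^{cR}\ln(1/\rho)$, which forces $R=\Omega(\ln\ln(1/\eps))$.
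\end{proof}

\subsection{The Price with Common Randomness}
By Theorem~\ref{thm:crsize}, the critical alphabet at fixed $\delta$ has about $(1-\delta)\ln K$ symbols. The last theorem gives the overhead when only a fraction $\alpha$ of them is available. Let $h(y)=(1-e^{-y})/y$, which decreases strictly from $1$ to $0$ on $(0,\infty)$.

\begin{theorem}\label{thm:crprice}
Fix $\alpha,\delta\in(0,1)$. Let $N=\lfloor\alpha(1-\delta)\ln K\rfloor$, and let $y$ solve $h(y)=\alpha$. As $K\to\infty$, both
\[
\liminf_{\eps\to0}\frac{\ln R_N^{\rm cr}(\eps)}{\ln(1/\eps)}\qquad\text{and}\qquad\limsup_{\eps\to0}\frac{\ln R_N^{\rm cr}(\eps)}{\ln(1/\eps)}
\]
equal $(2y+o(1))/\ln K$.
\end{theorem}
\begin{remark}
As $\alpha\uparrow1$ we have $y\to0$. The normalized exponent thus vanishes continuously at the critical size, in contrast with the jump in Theorem~\ref{thm:price}.
\end{remark}
\begin{proof}
\emph{Lower bound.} Fix $0<z<y$. Take $s=\lfloor(\ln K-\sqrt{\ln K})/z\rfloor$ and $m_i=\lceil Ke^{-iz}\rceil$ for $0\le i\le s$. Since $m_s\to\infty$, the ratios $m_{i+1}/m_i$ with $i<s$ tend uniformly to $e^{-z}$. The variable $C$ of Lemma~\ref{lem:chain} therefore has $\bbE C\sim h(z)\ln K$, and $h(z)>\alpha$. For each large $K$ we can thus choose $\eta>0$ with
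\[
\big(1-\delta-(s+1)\eta\big)\bbE C>N.
\]
Use the scales \eqref{eq:scales}, with $x=1$ and $g_i=\rho^i$. If $\rho^s>\eps$, then only optimal arms are acceptable in each $\mu^i$. In that case \eqref{eq:f1} and \eqref{eq:f2} give \eqref{eq:ca} and \eqref{eq:cb} with $v=1-\delta-\eta$, contradicting Lemma~\ref{lem:chain}. Hence $\rho^s\le\eps$ and $R=\Omega(\eps^{-2/s})$. Since $2/s\sim2z/\ln K$, it remains to let $z\uparrow y$.

\emph{Upper bound.} Fix $z>y$, and now let $s=\lfloor(\ln K)/z\rfloor$ and $\rho=\eps^{1/s}$. The seed contains a uniform ordering $\pi$ and an independent uniform $\zeta\in[1/2,1]$. Define nested sets
\[
S_0=[K],\qquad S_i=\{a:\Delta_a<\zeta\rho^i\}\quad(1\le i\le s).
\]
Let $b_i$ be the first element of $S_i$ in $\pi$, and let $Z$ be the number of distinct arms among $b_0,\dots,b_s$. An arm that is replaced in this sequence never reappears, so the $Z$th distinct arm is $b_s$. Its gap is below $\eps$.

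Condition on $\zeta$. The event $\{b_i\ne b_{i-1}\}$ has probability $1-|S_i|/|S_{i-1}|$. It is independent of the relative order of $S_i$, which determines all later such events. Thus $Z-1$ is a sum of independent Bernoulli variables. By the AM--GM inequality, the conditional mean and variance of $Z$ are at most
\[
\bar m=1+s(1-K^{-1/s})\sim h(z)\ln K.
\]
With $L=\lceil\bar m+\bar m^{2/3}\rceil$, Chebyshev's inequality gives $\bbP(Z>L)\le\bar m^{-1/3}$.

Add to the seed an independent uniform subset $Q$ of $\{2,\dots,L\}$ of size $\min\{N,L\}-1$. Uniformly in $\mu$ and $\eps$,
\[
\bbP(Z\in Q\cup\{1\})\ge\min\{1,(1-\delta)\alpha/h(z)\}-o(1).
\]
Since $h(z)<\alpha$, this is at least $1-\delta+2\eta$ for some $\eta>0$ and all large $K$. Fix such a $K$ and put $\gamma=\eta/(4Ks)$. Call $\zeta$ \emph{safe} if $|\Delta_a-\zeta\rho^i|>\gamma\rho^i$ for all $a$ and all $1\le i\le s$. This fails with probability at most $4\gamma Ks=\eta$. The encoder names $r=Z$ if $\zeta$ is safe and $Z\in Q$, and $r=1$ otherwise.

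The learner starts with $\hat b_0=b_0$. At stage $i\ge1$, it draws $\lceil8\gamma^{-2}\rho^{-2i}\ln(2Ks/\eps^2)\rceil$ fresh samples of each arm and computes $\hat S_i$ and $\hat b_i$ from the empirical gaps. It returns $\hat b_i$ at the first $i\ge0$ for which $\hat b_0,\dots,\hat b_i$ contain $r$ distinct arms, and at $i=s$ at the latest.

Outside an event $F$ of probability at most $\eps^2$, every estimate at every stage $i$ is within $\gamma\rho^i/2$ of its mean. For safe $\zeta$, this implies $\hat S_i=S_i$. The scheme therefore returns $b_s$ with probability at least $1-\delta+\eta-\eps^2$, and it is $(\eps,\delta)$-PAC for small $\eps$.

If $r=1$, no samples are drawn. If $r>1$ and $F$ does not occur, the learner stops at a stage $i$ with $b_{i-1}\notin S_i$. The arm $b_{i-1}$ is then suboptimal with gap at most $\rho^{i-1}$, so $\Delta(\mu)\le\rho^{i-1}$ and
\[
\tau=O\big(\rho^{-2i}\ln(1/\eps)\big)=O\big(\eps^{-2/s}\Delta(\mu)^{-2}\ln(1/\eps)\big).
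\]
On $F$ we have $\tau=O(\eps^{-2}\ln(1/\eps))$, which adds $O(\ln(1/\eps))$ to the expectation. By \eqref{eq:bench}, the overhead is $O(\eps^{-2/s}\ln(1/\eps))$. Since $2/s\sim2z/\ln K$, letting $z\downarrow y$ completes the proof.
\end{proof}

\section{Conclusion}
We have determined how far the known-cardinality assumption of \cite{truong} can be relaxed. Among deterministic messages, a suitably quantized count of the optimal arms has the smallest possible alphabet, and at high confidence no quantization is possible. A shared seed shortens the message exponentially without increasing the asymptotic sample complexity. Below the critical sizes, a tolerance restores feasibility at a polynomial cost whose exponent we have identified.

Three questions remain open: the exact value of $N_{\rm cr}(K,\delta)$ for finite $K$, the value of $N_{\rm det}$ at the finitely many nonregular risks, and the dependence on $K$ of the constants in Theorem~\ref{thm:price}.

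\appendices
\section{Proof of Lemma \ref{lem:eval}}\label{app:rank}
The map $f_\delta$ is nondecreasing and satisfies $0\le f_\delta(k)<k$. By induction, $n_\delta$ is nondecreasing. In any model, the uniform law $p$ on a $k$-set $S$ has $p(S')<1-\delta$ only if $|S'|\le f_\delta(k)$. Another induction gives
\begin{equation}\label{eq:rankub}
r_\delta(S)\le n_\delta(|S|).
\end{equation}

(a) In $I^K$, every nonempty set belongs to $\calF$. For any $p\in\Sigma(S)$ with $|S|=k$, the $f_\delta(k)$ lightest arms have mass at most $f_\delta(k)/k<1-\delta$. Induction gives equality in \eqref{eq:rankub}.

Next, $n_\delta(K)=K$ exactly when $f_\delta(k)=k-1$ for all $k\le K$, that is, when $\delta K<1$. For \eqref{eq:nbounds}, note that
\[
f_\delta(k)+1/\delta\ge(1-\delta)(k+1/\delta),\qquad f_\delta(k)<(1-\delta)k.
\]
Iterating the first inequality from $K$ down to $0$ gives $1/\delta\ge(1-\delta)^{n_\delta(K)}(K+1/\delta)$. The second shows that the iteration reaches $0$ within $n$ steps whenever $(1-\delta)^nK\le1$.

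(b) The members of $\calF$ are the sets of arms whose features lie on a nonempty face of $\mathrm{conv}\{x_a\}$. A proper face has smaller dimension, so a face of dimension $k-1$ has rank at most $k$. Together with \eqref{eq:rankub}, this gives the upper bound.

For the lower bound, let $p$ be a measure on the arms of a face of dimension $k-1\ge1$. The facets of this face have empty intersection. By Helly's theorem, at most $k$ of them already have empty intersection, so one of them carries at most a fraction $(k-1)/k$ of the mass. Iterating, for each $1\le k'<k$ there is a face of dimension $k'-1$ that carries at most a fraction $k'/k$. Take $k'=f_\delta(k)$ when this is positive; otherwise $n_\delta(k)=1$ and there is nothing to prove. By induction, every face of dimension $k-1$ has rank at least $n_\delta(k)$. The case $k=D+1$ completes the proof.

\end{document}
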